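# The Sample Complexity of Kernelized Rényi's Entropy for Every Kernel: A Tail Entropy Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized Rényi's entropy, the von Neumann entropy of a kernel covariance operator, has been proposed as a substitute for Shannon's entropy that can be estimated from samples in any dimension. However, the best accuracy attainable with a given kernel is unknown, even for the Laplace kernel or the high-dimensional Gaussian kernel. We determine the minimax risk for each individual normalized kernel, with no assumption on the distribution. With $m$ samples, the risk is governed by one sequence, the *tail entropy* of the kernel, at indices up to $m\log m$. Our upper and lower bounds always agree within a factor $O(\log m)$, and within a constant under a mild regularity condition. They give necessary and sufficient conditions for uniform consistency and for every rate $m^{-\alpha}$ with $0<\alpha\le1/2$. For the Matérn kernel of smoothness $\nu$ on $[0,1]^d$, the minimax rate is $(m\log m)^{-2\nu/d}+m^{-1/2}$. For the Gaussian kernel on the unit ball, estimating the entropy or the mutual information to constant accuracy takes $d^{(1+o(1))\log\log d/\log\log\log d}$ samples. No fixed nonconstant continuous radial kernel admits entropy estimation from polynomially many samples.

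## 1 Introduction

Mutual information controls the generalization error of learning algorithms [Xu and Raginsky, 2017], but it is very hard to measure in high dimension [McAllester and Stratos, 2020]. A popular response is to replace Shannon's entropy by the entropy of the spectrum of a kernel matrix [Sanchez Giraldo et al., 2015]. Its exponential, the Vendi score, is also a standard measure of diversity [Friedman and Dieng, 2023]. Dong et al. [2023] call the population version *kernelized Rényi's entropy* and use it to inspect generalization bounds for deep networks. Their program rests on the claim that $m$ samples determine this quantity to accuracy $O(m^{-1/3})$ in every dimension.

Two lines of research bear on this claim. The first analyzes the Gram-matrix estimator. Bach [2022] obtains a nearly parametric rate under regularity assumptions on the kernel and the distribution. Ospanov and Farnia [2025] prove a bound for finite-dimensional features, and observe that with the Gaussian kernel the estimate is still growing at 20,000 samples. Farnia et al. [2026] study this finite-sample bias further.

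The second line seeks optimal estimators. For Shannon's entropy on a finite alphabet, the best estimator with $m$ samples performs like the plug-in estimator with $m\log m$ samples [Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016]. Differential entropy behaves similarly [Han et al., 2020]. Spectral functionals of covariance operators have been studied in Gaussian and independent-component models [Kong and Valiant, 2017; Koltchinskii, 2024]. The von Neumann entropy has also been studied when the observations are quantum copies [Chen et al., 2026], which is a different statistical experiment.

These results do not say what can be achieved with a *given* kernel. The discrete lower bounds use orthogonal features, so that the entropy splits into a sum over symbols. The features of a continuous kernel overlap at every scale, and their covariance operators do not commute. In particular, it has been unclear whether the slow convergence seen in practice is a defect of the Gram estimator or a property of the quantity itself.

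In this paper, we answer this question kernel by kernel. Our contributions are as follows.

- We introduce the tail entropy of a kernel and prove that it determines the minimax risk, within a logarithmic factor always and within a constant for regular kernels (Theorem 1).
- We characterize exactly the kernels that admit a uniformly consistent estimator, and those that admit each rate $m^{-\alpha}$ (Corollary 1). We also find the minimax rate for all Matérn kernels (Theorem 2).
- We prove that every nonconstant continuous radial kernel requires superpolynomially many samples in the dimension. For the Gaussian kernel we find the exact exponent, for both entropy and mutual information (Theorem 3). Thus no estimator satisfies the dimension-free guarantee in Proposition 2 of Dong et al. [2023].

## 2 Preliminaries

Logarithms are natural and $u_+=\max(u,0)$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $\|\cdot\|$ for the norm of a vector or the operator norm. For a positive trace-class operator $A$, we let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its eigenvalues and put $\Lambda(A)=\log\det(I+A)$.

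### 2.1 Problem Setting

**Assumption 1.** The kernel is $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a measurable map from $\mathcal X$ to the unit sphere of a separable real Hilbert space $\mathcal H$.

For a finite measure $\mu$ on $\mathcal X$, let $G_\mu=\int\phi\phi^\top d\mu$. For a probability measure $p$, the eigenvalues $\lambda_i=\lambda_i(G_p)$ sum to one. The kernelized Rényi's entropy of order one and its largest value are
$$S(p)=-\sum_i\lambda_i\log\lambda_i,\qquad S_\kappa=\sup_pS(p).$$
We study the minimax risk
$$\mathcal R_m(\kappa)=\inf_{\hat S}\sup_p\Big(\mathbb E\big[\hat S(X_1,\dots,X_m)-S(p)\big]^2\Big)^{1/2}.$$
Here the $X_i$ are i.i.d. from $p$, the supremum is over all distributions on $\mathcal X$, and the real-valued estimator may depend on $\kappa$.

### 2.2 The Gram Estimator and Extensions

The Gram estimator is $\hat S_{\rm Gram}=S(\hat p)$, where $\hat p$ is the empirical measure. It equals the von Neumann entropy of the matrix $(\kappa(X_i,X_j)/m)_{ij}$. The kernelized mutual information is
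$$I_\kappa(X;Y)=S(p_X)+S(p_Y)-S(p_{X,Y}),$$
where the last term uses the product kernel.

Dong et al. [2023] multiply both $S$ and $\hat S_{\rm Gram}$ by a normalizing constant, which we drop. They also identify $S(p)$ with an integral of the log-density. We do not use that identification, and work with the operator quantity that appears in their concentration argument.

Direct integration gives $\int_0^\infty[\log(1+\lambda/s)-\lambda\log(1+1/s)]\,ds=-\lambda\log\lambda$. The integrand is nonnegative for $\lambda\le1$, so summing over eigenvalues yields
$$S(p)=\int_0^\infty\big[\Lambda(G_p/s)-\log(1+1/s)\big]\,ds.\tag{1}$$
We will also use the tail mass and the effective dimension,
$$T_n(p)=\sum_{i>n}\lambda_i,\qquad N_p(s)=\sum_i\frac{\lambda_i}{\lambda_i+s}.$$

## 3 Tail Entropy: A Complexity Measure for Kernels

The following sequence measures how much entropy a distribution can place beyond its first $n$ principal directions.

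**Definition 1.** For $n\ge1$, the *tail entropy* of $\kappa$ is
$$e_n=\sup_pe_n(p),\qquad e_n(p)=\sum_{i>n}\lambda_i(G_p)\log\frac in.$$

It is nonincreasing, and it can be bounded through a classical geometric quantity.

**Definition 2.** For $n\ge0$, the *squared Kolmogorov width* of the feature set is
$$w_n=\inf_{\dim E\le n}\ \sup_{x\in\mathcal X}\operatorname{dist}(\phi(x),E)^2,$$
where $E$ ranges over linear subspaces of $\mathcal H$.

**Proposition 1.** *Under Assumption 1:*

1. $e_1\le S_\kappa\le2e_1+1$.
2. $w_{8n}/24\le e_n\le\sum_{j\ge n}w_j/j$ *for every $n\ge1$.*

Comparisons between widths and worst-case eigenvalues go back to Ismagilov; see Takhanov [2026] for recent results. Our proof uses the standard maximum-volume argument, which also bounds the bias of the Gram estimator from below.

**Proposition 2.** *If $S(p)<\infty$, then $S(p)-\mathbb E\hat S_{\rm Gram}\ge T_m(p)$. For some $p$, this bias is at least $3w_{8m}/32$.*

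## 4 Minimax Bounds with Tail Entropy

We now state the main result.

**Theorem 1.** *For every $s_0>0$ there are constants $c,C>0$ with the following property. Let $\kappa$ be any kernel satisfying Assumption 1 with $S_\kappa\ge s_0$. Let $m\ge2$ and $k=\lceil m\log m\rceil$. Then*
$$c\left(\max_{1\le n\le k}\frac{n\,e_n}{k}+\frac{S_\kappa}{\sqrt m}\right)\ \le\ \mathcal R_m(\kappa)\ \le\ C\left(\frac1k\sum_{n=1}^ke_n+\frac{S_\kappa}{\sqrt m}\right).$$

**Remark 1.** The condition on $S_\kappa$ only excludes kernels of nearly rank one. For example, $S_\kappa\ge1/2$ as soon as $|\kappa(x,x')|\le1/2$ for one pair of points.

The average in the upper bound is at most $1+\log k$ times the maximum in the lower bound. If $n^\gamma e_n\le Ak^\gamma e_k$ for all $n\le k$ and some $\gamma\in[0,1)$, then
$$\mathcal R_m(\kappa)\asymp e_{\lceil m\log m\rceil}+S_\kappa/\sqrt m,$$
with constants that also depend on $A$ and $\gamma$. For the kernel $\mathbf 1_{x=x'}$ on $2\le D\le k$ points, both sides of Theorem 1 have order $D/(m\log m)+\log D/\sqrt m$. This is the known rate for Shannon's entropy.

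**Corollary 1.** *Fix a kernel satisfying Assumption 1.*

1. *$\mathcal R_m(\kappa)\to0$ if and only if $e_n\to0$.*
2. *For $0<\alpha\le1/2$, $\mathcal R_m(\kappa)=O(m^{-\alpha})$ if and only if $w_n=O\big((\log n/n)^\alpha\big)$.*

By Proposition 2, the Gram estimator can attain the rate $m^{-\alpha}$ only under the stronger condition $w_n=O(n^{-\alpha})$. The next two subsections state the lemmas behind Theorem 1. All proofs are in the Appendix.

### 4.1 Hard Distributions for an Arbitrary Kernel

As in the discrete case, we compare two random measures whose atoms have matching moments [Wu and Yang, 2016; Jiao et al., 2015]. The new difficulty is that the atoms interact through the kernel, so their contributions to the entropy difference might cancel.

Adding an atom of mass $a$ at $x$ changes $\Lambda(G_\mu/s)$ by exactly $\log(1+a\ell)$, where $\ell=\langle\phi(x),(G_\mu+s)^{-1}\phi(x)\rangle$. All interactions enter through the single number $\ell$. We choose the masses so that the contribution has the same sign for *every* value of $\ell$.

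**Lemma 1.** *Let $L\ge1$ be an integer, let $K>0$, and put $a_j=(1+j^2)/K$ for $0\le j<L$. There is a signed measure $\omega$ on $\{0,a_0,\dots,a_{L-1}\}$, with $\omega(\{0\})=1$ and total variation at most $18$, that annihilates all polynomials of degree less than $L$ and satisfies*
$$\int\frac{\log(1+a\ell)}a\,\omega(da)\ge\frac12(\ell-6K)_+\qquad\text{for all }\ell\ge0.$$
*At $a=0$ the integrand is read as $\ell$.*

### 4.2 Estimation by Projection and Extrapolation

Assume $S_\kappa<\infty$. The integrand of (1) is hard to estimate for small $s$, because the vectors $\phi(x)/\sqrt s$ are long. We shorten them by projection, and then reduce the resulting bias by extrapolation.

Choose subspaces $E_n$ with $\dim E_n\le n$ and $\sup_x\operatorname{dist}(\phi(x),E_n)^2\le2w_n$. This is possible also when $w_n=0$, since any $n+1$ features are then linearly dependent. For $0<\sigma<1$, let
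$$n(\sigma)=\#\{i\ge0:2w_i>\sigma\},$$
and let $Q_\sigma$ be the orthogonal projection onto $E_{n(\sigma)}^\perp$, with $Q_\sigma=0$ if $n(\sigma)=\infty$. For $\sigma\ge1$, let $Q_\sigma=I$. In all cases $\|Q_\sigma\phi(x)\|^2\le\sigma$. For $z>0$, define
$$F_z(p)=\int_0^\infty\big[\Lambda(Q_{s/z}G_pQ_{s/z}/s)-\log(1+1/s)\big]\,ds.$$
This functional involves only vectors of squared length at most $1/z$. Although $Q_\sigma$ need not commute with $G_p$, the dependence on $z$ has a simple form.

**Lemma 2.** *For each $p$ there are functions $0\le\xi\le\bar\xi$ on $(0,\infty)$, with $\bar\xi$ nonincreasing, such that for all $z>0$ and all integers $k\ge1$,*
$$S(p)-F_z(p)=\int_0^\infty\xi(t)\frac z{z+t}\,dt,\qquad\int_0^{1/k}\bar\xi(t)\,dt\le\frac Ck\Big(1+\sum_{n=1}^ke_n\Big).$$

We can therefore extrapolate toward $z=0$ with scalar weights. Those below are a rational version of the classical Jackson kernel.

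**Lemma 3.** *For $\tau>0$ and an integer $J\ge1$, there are $z_1,\dots,z_{2J}\in[\tau,2\tau]$ and real numbers $c_j$ such that $\sum_jc_j=1$, $\sum_j|c_j|\le44^{2J}$, and*
$$0\le\sum_jc_j\frac{z_j}{z_j+t}\le\min\Big\{1,\Big(\frac{2\tau}{J^2t}\Big)^2\Big\}\qquad\text{for all }t>0.$$

It remains to estimate log-determinants built from short vectors. We expand around a pilot estimate, as in Koltchinskii and Li [2023], and estimate the powers by cyclic U-statistics, as in Kong and Valiant [2017].

**Lemma 4.** *Let $m$ exceed a universal constant and put $\tau=1000\log m/m$. For $s$ in an interval $\mathcal I\subset(0,1]$, let $y_s:\mathcal X\to\mathcal H$ be known, jointly measurable maps with $\|y_s\|^2\le b_s\le1/\tau$. Put*
$$A_s=\mathbb E_p[y_sy_s^\top],\qquad\ell_s(x)=\langle y_s(x),(I+A_s)^{-1}y_s(x)\rangle.$$
*There is an estimator of $\int_{\mathcal I}\Lambda(A_s)\,ds$ from $2m$ samples whose root mean squared error, for every $p$, is at most*
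$$C\left(\frac1{\sqrt m}\Big\|\int_{\mathcal I}\ell_s\,ds\Big\|_{L^2(p)}+\frac1m\int_{\mathcal I}\sqrt{b_s}\,\|\ell_s\|_{L^2(p)}\,ds+\frac1m\right).$$

Our estimator applies Lemma 4 to $\sum_jc_jF_{z_j}(p)$ with $J\asymp\log m$. The index $k$ in Theorem 1 arises as $J^2/\tau\asymp m\log m$.

## 5 Case Studies

### 5.1 Matérn Kernels in Fixed Dimension

The Matérn kernel of smoothness $\nu>0$ is the normalized shift-invariant kernel whose Fourier transform is proportional to $(a^2+\|\zeta\|^2)^{-\nu-d/2}$, for some $a>0$.

**Theorem 2.** *For a Matérn kernel on $[0,1]^d$, with constants depending on the kernel,*
$$\mathcal R_m(\kappa)\asymp(m\log m)^{-2\nu/d}+m^{-1/2}.$$
*The Gram estimator has worst-case error at least $cm^{-2\nu/d}$, so it is rate-suboptimal whenever $d>4\nu$.*

For the Laplace kernel $e^{-\|x-x'\|}$ in dimension $d\ge3$, the minimax rate is thus $(m\log m)^{-1/d}$.

### 5.2 Radial Kernels in High Dimension

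In applications, the bandwidth is chosen proportional to typical pairwise distances. We model this by taking $\mathcal X$ to be the unit ball $B_d$ of $\mathbb R^d$ and $\kappa_d(x,x')=f(\|x-x'\|)$, with $f$ fixed. Let $m_\varepsilon(d)$ be the least $m$ for which the minimax risk is at most $\varepsilon$, and put
$$h(d)=\frac{\log\log d}{\log\log\log d}.$$

**Theorem 3.** *Let $f$ be continuous and nonconstant, with $f(0)=1$, and suppose that $f(\|x-x'\|)$ is positive semidefinite on $\mathbb R^d$ for every $d$. Fix $\varepsilon,a>0$ and let $d\to\infty$.*

1. *For all large $d$ and all $m\le d^a$, we have $\mathcal R_m(\kappa_d)\ge c(f,a)\log d$. Moreover, $m_\varepsilon(d)\ge d^{(1-o(1))h(d)}$.*
2. *For the Gaussian kernel of any fixed bandwidth, $S_{\kappa_d}=O(\log d)$ and*
$$m_\varepsilon(d)=d^{(1+o(1))h(d)}.$$
3. *For the Gaussian kernel, the risk lower bound in part 1 and the sample complexity in part 2 also hold for estimating $I_\kappa(X;Y)$ over distributions on $B_d\times B_d$.*

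**Remark 2.** For the Gaussian kernel, polynomially many samples improve on a constant guess by at most a constant factor in the worst case. This concerns the estimation claim of Dong et al. [2023]. It has no bearing on their Shannon-information bounds for SGD and SGLD.

**Remark 3.** For Gaussian and Matérn kernels, restricting to distributions with densities does not lower the risk. Replace each sample $X$ by $(1-\eta)X+\eta U$, with $U$ independent and uniform on the domain. The new law has a density, and as $\eta\to0$ its covariance operator converges to $G_p$ uniformly in $p$. The entropy converges uniformly too, because $\lambda\log(1/\lambda)\le2\lambda\log i+i^{-2}$ gives $\sum_{i>n^2}\lambda_i\log(1/\lambda_i)\le4e_n+n^{-2}\to0$.

## 6 Conclusion

The difficulty of estimating kernelized Rényi's entropy is governed by the tail entropy of the kernel. The effective sample size $m\log m$, known from finite alphabets, appears for every kernel. However, no nonconstant continuous radial kernel removes the dependence on the dimension, or even makes it polynomial.

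The two sides of Theorem 1 can differ by a logarithmic factor when $ne_n$ is nearly constant over many scales, and we have not closed this gap. Our estimator has large constants and uses nearly optimal approximating subspaces, so we make no claim of computational efficiency. The lower bounds are worst-case, and distributions with additional structure may be easier.

# Appendix

## A Proof of Section 3

### A.1 Proof of Proposition 1

Since $\lambda_i\le1/i$, we have $e_1(p)\le S(p)$. Gibbs' inequality against the distribution $6/(\pi^2i^2)$ gives $S(p)\le2e_1(p)+1$. This proves part 1.

Summation by parts gives
$$e_n(p)=\sum_{j\ge n}T_j(p)\log\frac{j+1}j\le\sum_{j\ge n}\frac{T_j(p)}j.\tag{2}$$
By Ky Fan's principle, $T_j(p)\le\mathbb E_p\operatorname{dist}(\phi(X),E)^2$ whenever $\dim E\le j$. Hence $T_j(p)\le w_j$, which proves the upper bound in part 2.

For the lower bound, let $w=w_{8n}$ and assume $w>0$. The supremum of the Gram determinant over $8n$-tuples of points then lies in $(0,1]$. Choose $x_1,\dots,x_{8n}$ whose Gram matrix $\Gamma$ attains at least half of it.

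Let $V_j$ be the span of the chosen features other than $\phi(x_j)$. Replacing $x_j$ by any $x$ shows that
$$\operatorname{dist}(\phi(x),V_j)^2\le2\operatorname{dist}(\phi(x_j),V_j)^2=\frac2{(\Gamma^{-1})_{jj}}.$$
Thus $(\Gamma^{-1})_{jj}\le2/w$ and $\operatorname{tr}\Gamma^{-1}\le16n/w$. It follows that at least $4n$ eigenvalues of $\Gamma$ are at least $w/4$. The uniform distribution $p$ on these points therefore satisfies
$$\lambda_i(G_p)\ge\frac{w_{8n}}{32n}\qquad(i\le4n).\tag{3}$$
The indices $2n<i\le4n$ give $e_n\ge w\log2/16\ge w/24$. ∎

### A.2 Proof of Proposition 2

Since $\mathbb EG_{\hat p}=G_p$, the bias equals the expected quantum relative entropy $\mathbb E\operatorname{tr}G_{\hat p}(\log G_{\hat p}-\log G_p)$. Let $P$ project onto the range of $G_{\hat p}$, so that $P$ has rank at most $m$. Relative entropy does not increase under the measurement $\{P,I-P\}$ [Bach, 2022, Eq. (4)]. It is therefore at least
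$$-\log\operatorname{tr}(PG_p)\ge1-\operatorname{tr}(PG_p)\ge T_m(p).$$
The second claim follows from (3) with $n=m$. ∎

## B Proof of Section 4

### B.1 Proof of Lemma 1

Let $b_j=\prod_{i\ne j}a_i/(a_i-a_j)$ be the Lagrange weights for extrapolating from the nodes $a_j$ to $0$. Set $\omega=\delta_0-\sum_jb_j\delta_{a_j}$. This measure annihilates polynomials of degree less than $L$.

We have $\prod_{i\ge1}(1+i^{-2})=\sinh(\pi)/\pi<3.7$, and for $1\le j\le q$,
$$\prod_{1\le i\le q,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(q!)^2}{(q-j)!\,(q+j)!}\le2.$$
Hence $|b_0|\le3.7$ and $|b_j|\le7.4/j^2$ for $j\ge1$, where the factor $1/j^2$ comes from $i=0$. The total variation of $\omega$ is thus at most $18$.

For $v>0$, the interpolation remainder formula applied to $a\mapsto1/(1+av)$ gives
$$\int\frac{\omega(da)}{1+av}=\prod_j\frac{a_jv}{1+a_jv}\ge\Big(1-\sum_j\frac1{a_jv}\Big)_+\ge\Big(1-\frac{3K}v\Big)_+.$$
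This is nonnegative, and at least $1/2$ for $v\ge6K$. Integrating over $v\in(0,\ell)$ proves the claim. ∎

### B.2 Proof of Theorem 1: Lower Bound

Let $\hat S$ have worst-case root mean squared error $r<\infty$.

**Step 1: the parametric term.** Fix a point $x_0$ and a distribution $p$. Let $p_\vartheta=\cos^2\!\vartheta\,\delta_{x_0}+\sin^2\!\vartheta\,p$. The Hellinger affinity of $p_\vartheta$ and $p_{\vartheta'}$ is at least $\cos(\vartheta-\vartheta')$.

Split $[0,\pi/2]$ into $\lceil2\sqrt m\rceil$ equal steps. For neighboring values, the laws $P,P'$ of $m$ samples have affinity at least $1-\pi^2/32>1/2$. By Cauchy–Schwarz,
$$\tfrac12|S(p_\vartheta)-S(p_{\vartheta'})|\le\int\big(|\hat S-S(p_\vartheta)|+|\hat S-S(p_{\vartheta'})|\big)\sqrt{dP\,dP'}\le2r.$$
Summing over the steps and using $S(\delta_{x_0})=0$, we obtain
$$S_\kappa\le12\,r\sqrt m.\tag{4}$$
In particular $S_\kappa<\infty$, and we may clip $\hat S$ to $[0,S_\kappa]$.

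Since $e_n\le S_\kappa$, inequality (4) also gives $ne_n/k\le Cr$ when $n\le5$ or when $m$ is bounded. From now on, $m$ is large and $6\le n\le k$.

**Step 2: a path of random measures.** Put
$$L=\lceil4\log m\rceil,\qquad K=30mL,\qquad\theta=\frac n{216K}\le1.$$
Let $\omega=\omega_+-\omega_-$ be the Jordan decomposition of the measure from Lemma 1. The two parts have the same mass, which is at most $9$. For $t\in[0,1]$, let $\omega_t=(1-t)\omega_-+t\omega_+$. Fix $p$ and define
$$\mu_t=\delta_{x_0}+t\theta p+\sum_ja_j\Pi_{j,t},$$
where the $\Pi_{j,t}$ are independent Poisson point processes on $\mathcal X$ with intensities $\theta\,\omega_t(\{a_j\})\,p/a_j$.

Write $|\mu|$ for the total mass and $P_0=\phi(x_0)\phi(x_0)^\top$. Then $\mathbb E|\mu_t|$ does not depend on $t$, and
$$|\mu_t|\ge1,\qquad\mathbb E|\mu_t|\le10,\qquad\mathbb E|\mu_t|^2\le109,\qquad\mathbb EG_{\mu_t}\preceq P_0+9\theta G_p.$$
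We use three functionals:
$$\begin{aligned}
\Phi_s(\mu)&=\Lambda(G_\mu/s),\\
\tilde S(\mu)&=|\mu|\,S(\mu/|\mu|)-|\mu|\log|\mu|,\\
\Psi(\mu)&=|\mu|^{1-m}\int\hat S\,d\mu^{\otimes m}-|\mu|\log|\mu|.
\end{aligned}$$
The bias of $\hat S$ is at most $r$, so
$$|\Psi(\mu)-\tilde S(\mu)|\le r|\mu|.\tag{5}$$
For $\Phi=\Phi_s$ or $\Phi=\Psi$, we have
$$\frac d{dt}\mathbb E\Phi(\mu_t)=\theta\,\mathbb E\iint\frac{\Phi(\mu_t+a\delta_x)-\Phi(\mu_t)}a\,\omega(da)\,p(dx),\tag{6}$$
where the quotient at $a=0$ is the derivative. To see this, expand the expectation over the numbers of atoms, which are Poisson with means affine in $t$. Differentiating the Poisson probabilities gives the terms with $a>0$. Differentiating $t\theta p$ gives the term with $a=0$. Termwise differentiation is valid because these functionals and their directional derivatives grow at most polynomially in $|\mu|\ge1$.

**Step 3: the entropies are separated.** Let $\ell=\langle\phi(x),(G_{\mu_t}+s)^{-1}\phi(x)\rangle$. By (6), Lemma 1 and Jensen's inequality,
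$$\frac d{dt}\mathbb E\Phi_s(\mu_t)\ge\frac12\Big(\theta\,\mathbb E\!\int\ell\,dp-6\theta K\Big)_+.$$
The map $A\mapsto\langle\phi,(A+s)^{-1}\phi\rangle$ is convex and decreasing. With $B=P_0+9\theta G_p$, this gives
$$\theta\,\mathbb E\!\int\ell\,dp\ge\tfrac19\operatorname{tr}\big[(B-P_0)(B+s)^{-1}\big]\ge\tfrac19\Big(N_p\big(\tfrac s{9\theta}\big)-1\Big).$$

By (1) and rescaling, $\tilde S(\mu)$ is the integral over $s>0$ of
$$\big[\Phi_s(\mu)-\log(1+|\mu|/s)\big]+\big[\log(1+|\mu|/s)-|\mu|\log(1+1/s)\big].$$
Each bracket has a constant sign and a finite expected integral, so Fubini's theorem applies. Also, $\mathbb E|\mu_0|=\mathbb E|\mu_1|$ and $1+54\theta K=1+n/4\le(n-1)/2$. Integrating over $t$ and $s$ therefore gives
$$\mathbb E\tilde S(\mu_1)-\mathbb E\tilde S(\mu_0)\ge\frac\theta2\int_0^\infty\Big(N_p(s)-\frac{n-1}2\Big)_+ds.$$

We claim that $N_p(s)\ge j/2$ whenever $s\le T_j(p)/j$. If $\lambda_j\ge s$, the first $j$ terms of $N_p(s)$ suffice. Otherwise, the terms with $i>j$ sum to at least $T_j(p)/(2s)\ge j/2$.

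Moreover, $(N_p(s)-\frac{n-1}2)_+\ge\frac12\#\{j\ge n:N_p(s)\ge j/2\}$. Together with (2), these facts yield
$$\mathbb E\tilde S(\mu_1)-\mathbb E\tilde S(\mu_0)\ge\frac\theta4\sum_{j\ge n}\frac{T_j(p)}j\ge\frac\theta4e_n(p).\tag{7}$$

**Step 4: the estimator cannot see the difference.** Fix $x$ and $\mu$, with $M=|\mu|\ge1$. For some numbers $h_l\in[0,S_\kappa]$,
$$\Psi(\mu+a\delta_x)=(M+a)^{1-m}\sum_{l=0}^m\binom mla^lM^{m-l}h_l-(M+a)\log(M+a).$$
Put $\eta=L/(3m)\le1/2$. This function of $a$ is holomorphic near the disc $|a|\le\eta$. On that disc it is bounded by $(S_\kappa+2)M^2e^{3m\eta}=(S_\kappa+2)M^2e^L$.

The difference quotient in (6) is therefore holomorphic and bounded by $2(S_\kappa+2)M^2e^L/\eta$ on the same disc. The measure $\omega$ is supported in $[0,L^2/K]=[0,\eta/10]$, and it annihilates the first $L$ Taylor terms. Cauchy's estimate for the remaining terms, combined with (6), gives
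$$|\mathbb E\Psi(\mu_1)-\mathbb E\Psi(\mu_0)|\le C(1+S_\kappa)\,m\,(e/10)^L\le C(1+S_\kappa)m^{-3}.\tag{8}$$

Combining (5), (7) and (8), we get
$$\frac\theta4e_n(p)\le20r+C(1+S_\kappa)m^{-3}\le Cr.$$
The last step uses (4) and $S_\kappa\ge s_0$. Since $\theta\asymp n/k$, taking the supremum over $p$ completes the proof. ∎

### B.3 Proof of Lemma 2

Write $G=G_p$, and let $\#_A(t)$ be the number of eigenvalues of $A$ greater than $t$. Then
$$\Lambda(A/z)=\int_0^\infty\frac{\#_A(t)}{z+t}\,dt.$$
Substituting $s=\sigma z$ in $S(p)-F_z(p)$ gives the stated identity, with
$$\xi(t)=\int_0^1\big[\#_G(\sigma t)-\#_{Q_\sigma GQ_\sigma}(\sigma t)\big]\,d\sigma.$$
By eigenvalue interlacing, the bracket lies between $0$ and
$$\min\{n(\sigma),\#_G(\sigma t)\}=\#\{i\ge1:2w_{i-1}>\sigma,\ \lambda_i>\sigma t\}.$$
Thus $0\le\xi(t)\le\bar\xi(t):=\sum_{i\ge1}\min\{2w_{i-1},\lambda_i/t\}$.

Now integrate $\bar\xi$ over $(0,1/k)$. The terms with $i\le8k$ contribute at most $\frac{16}k\big(1+\sum_{n=1}^{k-1}w_{8n}\big)$. For $i>8k$, splitting the integral at $t=k/i^2$ bounds the $i$-th term by
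$$2w_{8k}\,k/i^2+2\lambda_i\log(i/k).$$
These terms sum to at most $w_{8k}/4+2e_k$. The inequality $w_{8n}\le24e_n$ and the monotonicity of $e_n$ finish the proof. ∎

### B.4 Proof of Lemma 3

Put $q=2J$ and $z_j=\tau(1+j/q)$. Define
$$P(u)=\Big(\frac1J\sum_{l\ge0}\binom J{2l+1}(-u)^l\Big)^4,\qquad\rho(t)=\frac{P(t/(2\tau))}{\prod_{j=1}^q(1+t/z_j)}.$$
Since $\deg P<q$, partial fractions give $\rho(t)=\sum_jc_jz_j/(z_j+t)$. In particular $\sum_jc_j=\rho(0)=1$.

Writing $u=t/(2\tau)=\tan^2\vartheta$, we have
$$P(u)=(1+u)^q\Big(\frac{\sin J\vartheta}{J\tan\vartheta}\Big)^4.$$
The denominator of $\rho$ is at least $(1+u)^q$. Hence $0\le\rho(t)\le\min\{1,(J^2u)^{-2}\}$.

Finally, $c_j=P(-z_j/(2\tau))/\prod_{l\ne j}(1-z_j/z_l)$. We have $|P|\le4^q$ on $[-1,0]$ and $|1-z_j/z_l|\ge|l-j|/(2q)$. Therefore
$$\sum_j|c_j|\le4^q\sum_{j=1}^q\frac{(2q)^{q-1}}{(j-1)!\,(q-j)!}=\frac{4^q(4q)^{q-1}}{(q-1)!}\le(16e)^q\le44^q.\qquad∎$$

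### B.5 Proof of Lemma 4

We first fix $s$ and omit it from the notation.

**The estimator.** Let $\hat A$ be the empirical version of $A$ from the first $m$ samples, which we call the pilot. Put
$$H=I+\hat A,\qquad v=H^{-1/2}y,\qquad\Delta=H^{-1/2}(A-\hat A)H^{-1/2}.$$
Then $\Lambda(A)=\Lambda(\hat A)+\log\det(I+\Delta)$.

For the other $m$ samples, let $Z_i=v_iv_i^\top-H^{-1/2}\hat AH^{-1/2}$. Given the pilot, these operators are i.i.d. with mean $\Delta$. Let $U_r$ be the average of $\operatorname{tr}(Z_{i_1}\cdots Z_{i_r})$ over tuples of distinct indices. With $R=\lceil2\log m\rceil$, set
$$\hat\Lambda=\Lambda(\hat A)+\sum_{r=1}^R\frac{(-1)^{r+1}}rU_r.$$
The estimator clips $\hat\Lambda$ to $[-m,m]$ and integrates the result over $s$.

**The pilot is accurate.** Let $\mathcal G$ be the event
$$\|(I+A)^{-1/2}(A-\hat A)(I+A)^{-1/2}\|\le1/5.$$
We use the intrinsic Bernstein inequality [Tropp, 2015, Theorem 7.7.1]. Let $W_i$ be independent centered self-adjoint matrices with $\|W_i\|\le B$ and $\sum_i\mathbb EW_i^2\preceq V$. Then, for $t\ge\sqrt{\|V\|}+B/3$,
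$$\Pr\Big(\Big\|\sum_iW_i\Big\|>t\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Bt/3}\Big).$$
Take $W_i=m^{-1}(I+A)^{-1/2}(y_iy_i^\top-A)(I+A)^{-1/2}$ and $B=1/(\tau m)$. Take $V=B\,(A(I+A)^{-1}+P)$ for any rank-one orthogonal projection $P$. Then $B\le\|V\|\le2B$ and $\operatorname{tr}V/\|V\|\le b+1\le m$. The same bounds hold on finite-dimensional compressions containing the range of $P$, so they pass to $\mathcal H$ by a monotone limit. We obtain
$$\Pr(\mathcal G^c)\le8me^{-\tau m/104}\le m^{-4}.$$
On $\mathcal G$ we have $H\succeq\frac45(I+A)$, and hence
$$\|\Delta\|\le\tfrac14,\qquad\|v\|^2\le\min\{b,\tfrac54\ell\},\qquad\mathbb E_p[vv^\top]\preceq2I.$$

**Expansion of the error.** Condition on a pilot in $\mathcal G$. Write $Z_i=\Delta+Y_i$, where $Y_i=v_iv_i^\top-\mathbb E_p[vv^\top]$, and expand each $U_r$ into $2^r$ terms.

The terms with no factor $Y$ form the Taylor polynomial of $\log\det(I+\Delta)$. The trace norm of $\Delta$ is at most $2b$, so the truncation error is at most $Cb\,4^{-R}\le C/m$.

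The terms with one factor $Y$ sum to
$$D=\frac1m\sum_{i=1}^m\big(g(X_i)-\mathbb E_pg\big),\qquad g=\sum_{r=1}^R\langle v,(-\Delta)^{r-1}v\rangle,\qquad|g|\le2\ell.$$

A term with $j\ge2$ factors $Y$ is an average, over distinct indices, of
$$\operatorname{tr}(Y_{i_1}\Delta^{n_1}\cdots Y_{i_j}\Delta^{n_j}),\qquad n_1+\dots+n_j=r-j.$$
Summands with different index sets are uncorrelated. The second moment of the average is thus at most $\zeta/\binom mj$, where $\zeta$ is the second moment of one summand. Centering in each variable is an orthogonal projection in $L^2$. With $v_{j+1}=v_1$, this gives
$$\zeta\le\mathbb E\prod_{i=1}^j\langle v_i,\Delta^{n_i}v_{i+1}\rangle^2.$$
Bound the last factor by $16^{-n_j}\|v_j\|^2\|v_1\|^2$. Then integrate out $v_j,\dots,v_2$ in turn, using $\mathbb E[\langle u,v\rangle^2\|v\|^2]\le2b\|u\|^2$ for fixed $u$. The result is
$$\zeta\le16^{-(r-j)}(2b)^{j-1}\mathbb E\|v\|^4.$$
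Now $\binom mj\ge(m/j)^j$ and $2bR/m\le1/16$. So the term has $L^2$ norm at most $Cr\,4^{-r}\sqrt b\,\|\ell\|_{L^2(p)}/m$.

There are at most $2^r$ such terms in $U_r$, and each has weight $1/r$. Summing over $r$ gives
$$\|\hat\Lambda-\Lambda(A)-D\|_{L^2}\le\frac Cm\big(\sqrt b\,\|\ell\|_{L^2(p)}+1\big).\tag{9}$$
Since $|\Lambda(A)+D|\le5b\le m$, inequality (9) remains true after clipping $\hat\Lambda$.

**Integration over $s$.** Given the pilot, $\int\mathbf 1_{\mathcal G_s}D_s\,ds$ is an average of $m$ centered i.i.d. variables. Each has variance at most $4\|\int\ell_s\,ds\|_{L^2(p)}^2$. This gives the first term of the lemma.

On $\mathcal G_s^c$, the clipped error is at most $2m$, so it contributes at most $2/m$ in $L^2$. Minkowski's inequality, applied to this contribution and to (9), gives the remaining terms. ∎

### B.6 Proof of Theorem 1: Upper Bound

We may assume $S_\kappa<\infty$. We may also assume that $m$ is large, since $\mathcal R_m\le S_\kappa$. Put
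$$\varepsilon=\frac1k\sum_{n=1}^ke_n+\frac1{\sqrt m}.$$
It suffices to prove $\mathcal R_{2m}\le C(\varepsilon+S_\kappa/\sqrt m)$. Indeed, the risk is nonincreasing in $m$, halving $m$ increases this bound by at most a constant factor, and $S_\kappa\ge s_0$.

Apply Lemma 3 with $\tau=1000\log m/m\le1/2$ and $J=\lfloor\log m/(20\log44)\rfloor$. Then $\sum_j|c_j|\le m^{1/10}$ and $t_0:=2\tau/J^2\le C/k$. Let $F=\sum_jc_jF_{z_j}(p)$. By Lemmas 2 and 3 and the monotonicity of $\bar\xi$,
$$0\le S(p)-F\le\int_0^\infty\bar\xi(t)\min\{1,t_0^2/t^2\}\,dt\le2\int_0^{t_0}\bar\xi\le C\int_0^{1/k}\bar\xi\le C\varepsilon.$$

Write $G=G_p$. For $s\ge2\tau$, every $Q_{s/z_j}$ is the identity. Since $\sum_jc_j=1$, the quantity $F$ equals a known constant plus
$$\sum_jc_j\int_0^{2\tau}\Lambda(Q_{s/z_j}GQ_{s/z_j}/s)\,ds+\int_{2\tau}^1\Lambda(G/s)\,ds+\int_1^\infty\big[\Lambda(G/s)-\log(1+1/s)\big]\,ds.$$
We estimate these three parts separately.

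**The range $s\ge1$.** We use the plug-in estimate. For every positive operator $B$ of unit trace, $\|(B+s)^{-1}-s^{-1}I\|_{\rm HS}\le s^{-2}$. Also $\operatorname{tr}(G-G_{\hat p})=0$. Differentiating along the segment between $G$ and $G_{\hat p}$ gives
$$|\Lambda(G/s)-\Lambda(G_{\hat p}/s)|\le s^{-2}\|G-G_{\hat p}\|_{\rm HS}.$$
The root mean squared error of this part is thus at most $m^{-1/2}$.

**The range $2\tau\le s\le1$.** Apply Lemma 4 with $y_s=\phi/\sqrt s$ and $b_s=1/s$. Its second term is at most $Cm^{-1}\int_{2\tau}^1s^{-3/2}ds\le Cm^{-1/2}$.

For its first term, let $g(x)=\int_0^1\langle\phi(x),(G+s)^{-1}\phi(x)\rangle\,ds$. Suppose that the event $\{g\ge u\}$ has probability $\theta>0$, and let $q$ be $p$ conditioned on it. Then $G\succeq\theta G_q$, so
$$u\le\mathbb E_qg\le\sum_i\lambda_i(G_q)\log\Big(1+\frac1{\theta\lambda_i(G_q)}\Big)\le S_\kappa+\log\frac2\theta.$$
Hence $p(g\ge u)\le2e^{S_\kappa-u}$, which gives $\|g\|_{L^2(p)}\le S_\kappa+2$. This part has error at most $C(1+S_\kappa)/\sqrt m$.

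**The range $s\le2\tau$.** For each $j$, apply Lemma 4 with $y_s=Q_{s/z_j}\phi/\sqrt s$ and $b_s=1/\tau$. Interlacing gives $\mathbb E_p\ell_s\le N_p(s)$, and so $\|\ell_s\|_{L^2(p)}^2\le N_p(s)/\tau$. Using $\tau m\ge1$ and Cauchy–Schwarz, the total error of this part is at most
$$Cm^{1/10}\Big(\int_0^{2\tau}\sqrt{N_p(s)}\,ds+\frac1m\Big)\le Cm^{1/10}\Big(\sqrt{\tau\beta}+\frac1m\Big),\tag{10}$$
where
$$\beta=\int_0^{2\tau}N_p(s)\,ds=\sum_i\lambda_i\log(1+2\tau/\lambda_i).$$

Let $n=\lceil m^{3/4}\rceil$. The terms of $\beta$ with $i\le2n$ sum to at most $4\tau n$. For $i>2n$,
$$\lambda_i\log(1+2\tau/\lambda_i)\le\lambda_i\log(mi^2)+\frac1{mi^2}\le C\lambda_i\log\frac in\,\log m+\frac1{mi^2}.$$
Since $e_n\le k\varepsilon/n$ and $\varepsilon\ge m^{-1/2}$, we get
$$\beta\le4\tau n+Ce_n\log m+\frac1m\le Cm^{1/4}(\log m)^2\,\varepsilon\le Cm^{3/4}(\log m)^2\,\varepsilon^2.$$
So (10) is at most $Cm^{1/10-1/8}(\log m)^{3/2}\varepsilon+Cm^{-9/10}\le C\varepsilon$.

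Adding the bound on $S(p)-F$ to the three estimation errors completes the proof. ∎

### B.7 Proof of Corollary 1

If $S_\kappa=0$, all features are collinear and both claims are trivial. Otherwise, we apply Theorem 1 with $s_0=\min\{S_\kappa,1\}$. Its lower bound gives $e_k\le C\mathcal R_m$.

For part 1, this shows that $\mathcal R_m\to0$ implies $e_n\to0$. Conversely, suppose $e_n\to0$. Then $S_\kappa<\infty$, because $e_1\le e_n+\log n$. The averages of $e_n$ tend to zero, and hence so does $\mathcal R_m$.

For part 2, note that $m\asymp k/\log k$. If $\mathcal R_m=O(m^{-\alpha})$, monotonicity gives $e_n=O((\log n/n)^\alpha)$, and Proposition 1 transfers this bound to $w_n$. Conversely, Proposition 1 transfers the bound on $w_n$ to $e_n$. Since $\alpha<1$, the same bound holds for the averages, and the upper bound of Theorem 1 applies. ∎

## C Proof of Section 5

### C.1 Proof of Theorem 2

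Put $\alpha=2\nu/d$. We use two standard facts about a regular grid of $N$ points in $[0,1]^d$ [Wendland, 2005, Chapters 11 and 12]:

- Every feature $\phi(x)$ is within squared distance $CN^{-\alpha}$ of the span of the grid features.
- The smallest eigenvalue of the Gram matrix of the grid is at least $cN^{-\alpha}$.

The first fact gives $w_n\le Cn^{-\alpha}$. By Proposition 1, $e_n\le Cn^{-\alpha}$ and $S_\kappa<\infty$. For the reverse bound, take $p$ uniform on a grid with $4n\le N\le Cn$. The second fact gives $e_n(p)\ge cn^{-\alpha}$ and $T_n(p)\ge cn^{-\alpha}$.

If $\alpha<1$, both tail entropy terms in Theorem 1 have order $k^{-\alpha}$. If $\alpha\ge1$, both are $O(\log k/k)$, and the term $m^{-1/2}$ dominates. The claim about the Gram estimator follows from Proposition 2. ∎

### C.2 Proof of Theorem 3

By Schoenberg's theorem [1938], $f(t)=\int e^{-ut^2/2}\,\pi(du)$ for a probability measure $\pi\ne\delta_0$ on $[0,\infty)$. Consequently, for some $c_f>0$,
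$$\gamma_r:=\int e^{-u}u^r\,\pi(du)\ge c_f^{\,r}\qquad(r\ge1).$$
Also $0<f(1)<1$, so $S_{\kappa_d}$ is bounded away from zero uniformly in $d$. We will use that, for fixed $b,A>0$ and integers $r=bh(d)+O(1)$, Stirling's formula gives
$$A^r/r!=(\log d)^{-b+o(1)}.\tag{11}$$

**Part 1.** Let $p$ be uniform on the cube $\{\pm d^{-1/2}\}^d$. On this cube,
$$e^{-u\|x-x'\|^2/2}=e^{-u}\prod_{i=1}^d\big(\cosh(u/d)+d\,x_ix_i'\sinh(u/d)\big).$$
So the Walsh functions diagonalize the kernel in $L^2(p)$. Each of the $D=\binom dr$ functions of degree $r$ has eigenvalue at least $\gamma_r/d^r$.

Uniformly for $3\le r\le2h(d)$, we have $D=(1+o(1))d^r/r!$ and $r!=d^{o(1)}$. For large $d$, the indices $D/2<i\le D$ therefore give
$$e_{d^{r-1}}\ge\frac D2\cdot\frac{\gamma_r}{d^r}\log\frac D{2d^{r-1}}\ge\frac{\gamma_r}{4\,r!}\log d.$$
If $m=d^{r-2}$, then $k\le d^{r-1}$. Theorem 1 yields
$$\mathcal R_{d^{r-2}}(\kappa_d)\ge c\,\frac{\gamma_r}{r!}\log d.\tag{12}$$
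A fixed $r\ge a+2$ proves the first claim. For $r=\lfloor(1-\delta)h(d)\rfloor$ with fixed $\delta\in(0,1)$, the right side diverges by (11). This proves the second claim.

**Part 2.** The kernel $e^{-u\|x-x'\|^2/2}$ has the feature map
$$\phi(x)=e^{-u\|x\|^2/2}\bigoplus_{j\ge0}\sqrt{u^j/j!}\;x^{\otimes j}.$$
The blocks with $j<r$ have total dimension at most $d^r$. For $\|x\|\le1$, the remaining blocks have squared norm at most $u^r/r!$. Thus $w_n\le u^r/r!$ for $n\ge d^r$, and Proposition 1 gives
$$e_{d^r}\le(1+\log d)\sum_{j\ge r}\frac{u^j}{j!}\le(1+\log d)\,e^u\,\frac{u^r}{r!}.$$
The case $r=0$ shows that $S_{\kappa_d}=O(\log d)$.

For $m=d^{r+1}$, the average in Theorem 1 is at most $e_1/d+e_{d^r}$. Hence
$$\mathcal R_{d^{r+1}}(\kappa_d)\le C_u\Big(\frac{u^r}{r!}+\frac1{\sqrt d}\Big)\log d.\tag{13}$$
For $r=\lceil(1+\delta)h(d)\rceil$, this tends to zero by (11). Together with part 1, this proves part 2.

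**Part 3.** Let $\mathcal R_m^I$ be the minimax risk for the mutual information, and let $\mathcal R_m^\otimes$ be the minimax risk for the joint entropy. The two targets determine each other up to the marginal entropies. The triangle inequality therefore gives
$$|\mathcal R_m^I-\mathcal R_m^\otimes|\le2\mathcal R_m(\kappa_d).$$

Rescale $B_d\times B_d$ by $1/\sqrt2$. The product kernel becomes the Gaussian kernel with parameter $2u$, on a subset of $B_{2d}$ that contains $\{\pm(2d)^{-1/2}\}^{2d}$. So (12) and (13) hold for $\mathcal R^\otimes$ with $(d,u)$ replaced by $(2d,2u)$. The upper bound on the sample complexity follows as in part 2.

For the lower bound, take $m=d^{r-2}$ with $3\le r\le h(d)$. Apply (12) to the joint entropy, and (13) with $r-3$ in place of $r$ to the marginals. This gives
$$\mathcal R_m^I\ge\left(c_u\frac{(2u)^r}{r!}-C_u\frac{u^{r-3}}{(r-3)!}-\frac{C_u}{\sqrt d}\right)\log d.$$
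The ratio of the first term to the second is at least a constant times $2^r/r^3$. The first term is also $d^{-o(1)}$, so it dominates the third. Hence there is $r_0(u)$ such that, for all large $d$ and all $r_0(u)\le r\le h(d)$,
$$\mathcal R^I_{d^{r-2}}\ge\frac{c_u}2\cdot\frac{(2u)^r}{r!}\log d.$$
Both lower bounds now follow as in part 1. ∎
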